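# Tight Bounds on the Write Requirements of Online Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

A device that learns online pays for every stored value it overwrites. To learn a halfspace with margin $\gamma$ in $d$ dimensions, the Perceptron may overwrite $d/\gamma^2$ weights. Earlier work lowers this cost for particular update rules, but leaves open how low it can go. We determine the optimum over all learning algorithms, up to logarithmic factors, in every regime of $d$ and $\gamma$. The weights of a linear classifier must be written $\tilde\Theta(\min\{d^2,\ d/\gamma,\ \sqrt d/\gamma^2\})$ times. For $d\ge\gamma^{-2}$ this improves on the Perceptron by a factor of about $\sqrt d$. The gain requires randomness: among deterministic linear learners, the Perceptron is optimal in this range. If all writes to memory are charged, the optimum in the same range is $\tilde\Theta(\gamma^{-4}+\sqrt d/\gamma^2)$, and a fixed-point Perceptron with sampled updates attains it. The upper bounds keep the optimal order of mistakes, while the lower bounds hold even if far more mistakes are allowed.

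## 1 Introduction

Learning changes stored parameters, and such changes are expensive. In non-volatile memories, a write takes more energy than a read and wears out the cell. In the brain, plasticity has a metabolic cost. Mistake bounds do not measure this resource. The Perceptron makes at most $1/\gamma^2$ mistakes [1], but each one may change all $d$ weights.

Several methods reduce the cost of updates. Li and van Rossum [2] found that the Perceptron spends far more energy on plasticity than its final weights require, and proposed caching the changes. Later work restricts plasticity to a few synapses [3]. Gradient sparsification [4] keeps $k$ of the $d$ coordinates of an update, but its worst-case analysis calls for $d/k$ times as many updates. Error feedback [5] maintains a dense residual, which must itself be written. Random projection [6] gives $\tilde O(\gamma^{-4})$ writes, but the device then no longer stores weights on the input features. Center-of-gravity methods [7] make $\tilde O(d)$ dense updates. To our knowledge, $\tilde O(d\min\{d,\gamma^{-2}\})$ is the best guarantee known for a stored linear classifier.

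Three questions remain. How many weight writes does learning require? Can auxiliary memory remove writes, or only move them elsewhere? Can a learner save writes by accepting more mistakes?

Related questions have been answered in other settings. Jayaram, Woodruff and Zhou [8] bound the state changes needed to estimate frequency moments of a stream. Lazy online learners [9] limit the number of switches, and nested convex body chasing [10] limits movement in a norm. Neither counts the coordinates that change. Other work measures the space needed to output a linear predictor [11] or the arithmetic performed per round [12].

### 1.1 Contributions

We answer the three questions for linearly separable streams. We give matching upper and lower bounds on the writes to the classifier, and on the writes to all memory. The bounds for deterministic linear learners match up to constants. The randomized bounds match up to logarithms everywhere, and up to constants in two high-dimensional regimes.

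The main new construction is a family of small clusters of examples. Any weight vector that labels a cluster positive differs in many coordinates from any that labels it negative. This holds for real weights of any magnitude, so extra precision cannot evade the resulting lower bound.

Section 2 defines the models, and Section 3 states the bounds. Section 4 compares them, and Section 5 concludes. All proofs are in the supplementary section.

## 2 Background

### 2.1 Online Learning with a Margin

A *stream* is a sequence $(x_t,y_t)\in\mathbb R^d\times\{\pm1\}$, $t=1,\dots,N$, fixed in advance. Write $z_t=y_tx_t$. We require that $\|z_t\|\le1$, and that some $u$ with $\|u\|\le1$ satisfies $\langle u,z_t\rangle\ge\gamma$ for all $t$. Norms are Euclidean unless marked otherwise, and $\|w\|_0$ is the number of nonzero entries of $w$.

In round $t$, the learner sees $x_t$, predicts its label, and then sees $y_t$. It knows $d$, $\gamma$ and $N$. We use the notation

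$$m=\min\{d,\gamma^{-2}\},\qquad \tau=\gamma\sqrt m\le1,\qquad \Lambda=m\ln(e/\tau)\le\gamma^{-2},\qquad L=\ln N. \tag{1}$$

For $d\ge\gamma^{-2}$ we have $\tau=1$ and $\Lambda=\gamma^{-2}$. The optimal number of mistakes is $\Theta(\Lambda)$, as the proofs below also show.

Throughout, $m$ exceeds a suitable absolute constant and $N\ge(d/\gamma)^8$. The letters $c,C$ denote positive absolute constants, and tildes hide powers of $L$. A learner is *successful* if its expected number of mistakes is at most $\sqrt N$ on every stream. This requirement is deliberately weak, which strengthens the lower bounds.

### 2.2 Weight Writes

A *linear learner* holds a vector $w_t\in\mathbb R^d$ at the start of round $t$ and predicts the sign of $\langle w_t,x_t\rangle$. It errs if $\langle w_t,z_t\rangle\le0$. Its number of *weight writes* is

$$\sum_t\|w_{t+1}-w_t\|_0 . \tag{2}$$

All other memory is free in this model. It describes a classifier kept in costly memory and trained from cheap memory.

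### 2.3 Total Writes

In the second model, everything the learner keeps between rounds is held in $S$ words of $B$ bits. The number of *total writes* is the number of word changes, summed over rounds. Computation within a round is free, as is access to the round number and to a read-only random string.

The prediction rule may be arbitrary. If the learner is linear, each weight occupies its own word. Unless stated otherwise, $B=\Theta(\log N)$ and $S\le N^{O(1)}$.

## 3 Write Analysis

### 3.1 Writes to the classifier

The classifier does not have to follow every move of the training algorithm. A coarsely rounded copy makes the same decision whenever its rounding error, in the direction of the example, is below the margin.

**Theorem 3.1** (Rounding Bound).
*There is a randomized linear learner with $O(\log(L/\gamma))$-bit weights whose expected number of mistakes is $O(\Lambda)$ and whose expected number of weight writes is*

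$$O\!\left(\ln(e/\tau)\cdot\min\left\{dm,\ \frac{\sqrt{dmL}}{\gamma}\right\}\right). \tag{3}$$

*There is also a deterministic linear learner with $O(\Lambda)$ mistakes and $O(d\Lambda)$ weight writes.*

The proof rounds a slowly moving vector to a randomly shifted grid. When $d\ge\gamma^{-2}$, this vector can be that of a margin Perceptron, so a round takes $O(d)$ operations. The next result shows that no other method does substantially better.

**Theorem 3.2** (Separation Bound).
*Let $\ell=\min\{d,\lfloor L/(4\ln(5d))\rfloor\}$. For every successful linear learner, there is a stream on which its expected number of weight writes is at least*

$$c\,dm\ln\!\left(1+\frac{\sqrt{\ell/d}}{\tau}\right)\ \ge\ \frac c2\min\left\{dm,\ \frac{\sqrt{dm\ell}}{\gamma}\right\}. \tag{4}$$

*Every deterministic linear learner that always makes fewer than $N$ mistakes makes $\Omega(d\Lambda)$ weight writes on some stream.*

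The proof uses the clusters described in Section 1.1. It places no limit on precision, auxiliary memory or computation.

**Corollary 3.2.1.**
*The optimal number of weight writes for a successful linear learner is $\tilde\Theta(\min\{d^2,\ d/\gamma,\ \sqrt d/\gamma^2\})$. For deterministic learners it is $\Theta(d\Lambda)$.*

The ratio of (3) to (4) is $O(\ln(e/\tau)\sqrt{\ln d})$, however large $N$ is. The bounds therefore also describe how the benefit of randomness fades on exponentially long streams.

### 3.2 Writes to all memory

The learner of Theorem 3.1 updates a dense hidden vector for free. We now charge for those updates too.

**Theorem 3.3** (Sampling Bound).
*The following guarantees hold on every stream, in expectation for the randomized learners.*

*(a) A linear learner that stores only its weights and one counter, each in $O(\log(L/\gamma))$ bits, makes $O(\gamma^{-2})$ mistakes and $O\big(L(\gamma^{-4}+\sqrt d\,\gamma^{-2})\big)$ total writes. If $d\ge\gamma^{-5}$ and $N\le d^A$, it can be tuned to make $O(A\sqrt d\,\gamma^{-2})$ total writes with $O(\log N)$-bit weights.*

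*(b) A learner with an unrestricted prediction rule makes $O(\gamma^{-2})$ mistakes and $O(\gamma^{-4})$ total writes.*

*(c) A deterministic linear learner makes $O(\Lambda)$ mistakes and $O(d\Lambda)$ total writes.*

The learner in (a) is a Perceptron that samples the coordinates of each update. Its accumulated error can have a much larger norm than the exact Perceptron vector. The proof controls this error only along the $N$ examples, which avoids the usual slowdown from sparsification.

**Theorem 3.4** (Information Bound).
*For every successful learner with $S$ words of $B$ bits, there is a stream on which its expected number of total writes is at least*

$$\frac{c\,L}{B+\ln(SN)}\,\min\left\{\gamma^{-4},\ \frac{d^2}{L^2}\right\}. \tag{5}$$

The proof treats the list of writes as a message about the target. It combines a Fisher information bound with the Gaussian log-Sobolev and transportation inequalities.

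**Corollary 3.4.1.**
*The optimal number of total writes is $\tilde\Theta(m^2)$ for unrestricted learners and $\tilde\Theta(m^2+m\sqrt d)$ for linear learners. The first is $\Theta(\gamma^{-4})$ when $d\ge L/\gamma^2$. The second is $\Theta(\sqrt d/\gamma^2)$ when $d\ge\gamma^{-5}$ and $N\le d^{O(1)}$.*

## 4 Comparison of the Bounds

Table 1 collects the results. A write to a word flips between $1$ and $O(\log N)$ bits, so the table also gives the optimal number of bit flips.

| Learner and cost | $d\le\gamma^{-1}$ | $\gamma^{-1}\le d\le\gamma^{-2}$ | $\gamma^{-2}\le d\le\gamma^{-4}$ | $d\ge\gamma^{-4}$ |
|---|---|---|---|---|
| Deterministic linear, either cost | $d^2$ | $d^2$ | $d/\gamma^2$ | $d/\gamma^2$ |
| Randomized linear, weight writes | $d^2$ | $d/\gamma$ | $\sqrt d/\gamma^2$ | $\sqrt d/\gamma^2$ |
| Randomized linear, total writes | $d^2$ | $d^2$ | $\gamma^{-4}$ | $\sqrt d/\gamma^2$ |
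| Randomized unrestricted, total writes | $d^2$ | $d^2$ | $\gamma^{-4}$ | $\gamma^{-4}$ |

Table 1: Optimal numbers of writes, up to logarithmic factors.

The two middle rows differ only for $\gamma^{-1}\ll d\ll\gamma^{-4}$. This is the range in which free auxiliary memory lowers the cost polynomially. Once that memory is charged for, it saves at most logarithmic factors for every $d\ge\gamma^{-2}$, since the learner of Theorem 3.3(a) uses only a counter.

Every entry is attained with $O(\Lambda)$ mistakes and remains a lower bound with $\sqrt N$ mistakes. Over this range, accepting more mistakes saves at most logarithmic factors in writes.

## 5 Conclusion

We have determined how often an online learner of large-margin halfspaces must change its memory. In high dimension, a deterministic linear learner must write as much as the Perceptron. A randomized one needs only about $\sqrt d+\gamma^{-2}$ writes for each of its $O(\gamma^{-2})$ updates, and this total is optimal.

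The results are worst-case bounds for separable data. The remaining logarithmic gaps, and the cost of learning from noisy labels, are not settled here.

## 6 Supplementary Section

### 6.1 Standard inequalities

**(F1)** A real random variable $X$ with a log-concave density satisfies $\Pr[X\ge\mathbb EX]\le1-1/e$ [18].

**(F2)** Let $g$ have the standard Gaussian law conditioned on a convex set of positive measure. For any event $E$ of probability $p>0$,
$$\|\mathbb E[g\mid E]-\mathbb Eg\|^2\le2\ln(1/p).$$
Indeed, the Brascamp–Lieb variance inequality [19] bounds the covariance of every exponential tilt of this law by $I$. Hence $\mathbb Ee^{\langle a,g-\mathbb Eg\rangle}\le e^{\|a\|^2/2}$ for all $a$. Take $a=\mathbb E[g\mid E]-\mathbb Eg$ and apply Jensen's inequality on $E$.

**(F3)** If $X_1,\dots,X_k$ are centered and jointly Gaussian with variances at most $1$, then $\Pr[\max_i|X_i|\le1]\ge0.68^k$ [20].

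**(F4)** Let $a\ge b$. With probability at least $1-2e^{-ct^2}$, all singular values of an $a\times b$ matrix of independent uniform signs lie within $C\sqrt b+t$ of $\sqrt a$ [21, Theorem 5.39].

**(F5)** Suppose a martingale starts at $0$, has increments bounded by $D$ in absolute value, and has total conditional variance at most $V$. The probability that it ever falls to $-1$ or below is at most $\min\{e^{-1/(2V+2D)},\ (eV/D)^{1/D}\}$ [22].

**(F6)** Let $\nu_0=\mathcal N(0,\rho^2I)$, and let $\nu$ have a smooth positive density $h$ with respect to $\nu_0$. The log-Sobolev and Talagrand inequalities [19] state that
$$\mathrm{KL}(\nu\|\nu_0)\le\tfrac{\rho^2}{2}\,\mathbb E_\nu\|\nabla\ln h\|^2,\qquad \mathcal W_2^2(\nu,\nu_0)\le2\rho^2\,\mathrm{KL}(\nu\|\nu_0),$$
where $\mathcal W_2$ is the quadratic Wasserstein distance.

**(F7)** Any test between two equally likely laws $P_+,P_-$ errs with probability at least $\frac14e^{-\mathrm{KL}(P_+\|P_-)}$ [23].

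### 6.2 Proof of Theorem 3.1

The learner consists of a deterministic trainer and a rounding rule. The trainer uses a Gaussian-weighted centroid, as in [10]. The randomly shifted grid is a device from [9].

**The trainer.** Let $\mu$ be the standard Gaussian measure and $\mathcal K_0=\mathbb R^d$. After $k$ updates, the trainer holds a convex set $\mathcal K_k$ and the mean $v_k$ of $\mu$ conditioned on it. If $\langle v_k,z_t\rangle>\tau$, it does nothing. Otherwise it updates to
$$\mathcal K_{k+1}=\mathcal K_k\cap\{v:\langle v,z_t\rangle\ge\tau\}.$$

**Lemma 6.1.** *The trainer makes at most $33\Lambda$ updates, and $\sum_k\|v_k-v_{k-1}\|\le45\Lambda$.*

*Proof.* Let $z^1,\dots,z^k$ cause the first $k$ updates. Put
$$\mathcal D=\{g:|\langle g,z^i\rangle|\le1\text{ for all }i\le k\},\qquad a=(2\tau/\gamma)u.$$
Then $a+\tau\mathcal D\subseteq\mathcal K_k$ and $\|a\|^2\le4m$. Since $\mathcal D$ is symmetric and $\tau\le1$,

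$$\mu(\mathcal K_k)\ge e^{-\|a\|^2/2}\int_{\tau\mathcal D}\cosh\langle a,g\rangle\,d\mu(g)\ge e^{-2m}\tau^d\mu(\mathcal D)\ge e^{-2\Lambda}\,0.68^k. \tag{6}$$

The last step uses (F3) and the identity $\tau^d=\tau^m$, which holds because $\tau=1$ whenever $m<d$. In particular, every $v_k$ is well defined.

Let $p_i=\mu(\mathcal K_i)/\mu(\mathcal K_{i-1})$. Since $\langle v_{i-1},z^i\rangle\le\tau$, (F1) gives $p_i\le1-1/e<0.64$. Comparing $\mu(\mathcal K_k)\le0.64^k$ with (6) gives $k\le33\Lambda$.

By (F2), $\|v_i-v_{i-1}\|\le\sqrt{2\ln(1/p_i)}\le3\ln(1/p_i)$. Summing and using (6), the path has length at most $3(2\Lambda+0.39k)\le45\Lambda$. ■

When $\tau=1$, the rule "add $z_t$ to $v$ if $\langle v,z_t\rangle\le1$" can replace this trainer. After $k$ updates it satisfies $(k\gamma)^2\le\|v\|^2\le3k$. So it makes at most $3\gamma^{-2}$ updates, each of length at most $1$.

**Randomized rounding.** Let $\Delta=\tau/\sqrt L$. Draw independent uniform $\xi_1,\dots,\xi_d\in[0,1)$ once. When the trainer holds $v$, the classifier uses
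$$w_j=\Delta\lfloor v_j/\Delta+\xi_j\rfloor .$$

The trainer does not depend on $\xi$. Thus, in each round, the errors $w_j-v_j$ are independent, have mean zero, and each lie in an interval of length $\Delta$. In a round without an update, a mistake requires $\langle w-v,z_t\rangle<-\tau$. By Hoeffding's inequality, this has probability at most $e^{-2\tau^2/\Delta^2}=N^{-2}$. The expected number of mistakes is therefore at most $33\Lambda+1$.

A move from $v$ to $v'$ changes weight $j$ with probability at most $|v_j-v'_j|/\Delta$. Since $\|v-v'\|_1\le\sqrt d\,\|v-v'\|$, the expected number of weight writes is at most
$$\min\{33\Lambda d,\ 45\Lambda\sqrt{dL}/\tau\}.$$
As $m/\tau=\sqrt m/\gamma$, this is (3). Also $|v_j|/\Delta\le45\sqrt L/\gamma^3$, which gives the stated precision.

**Deterministic rounding.** Round each coordinate to the nearest multiple of $\tau/\sqrt d$, so that $\|w-v\|\le\tau/2$. By Cauchy–Schwarz, an example with $\langle v,z_t\rangle>\tau$ is still classified correctly, as in the geometric bound of [13]. Mistakes and writes therefore occur only at the $O(\Lambda)$ updates. ■

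### 6.3 Proof of Theorem 3.2

**A subspace far from sparse vectors.** Fix a sufficiently small absolute constant $\kappa\le48^{-2}$, and let $n=\lfloor\kappa m\rfloor-1=\Theta(m)$. There is a matrix $F$ with rows $f_0,\dots,f_n\in\{\pm1/\sqrt d\}^d$ such that

$$FF^\top\succeq I/2,\qquad \|Fw\|\le\|w\|/4\quad\text{whenever }\|w\|_0\le\kappa d. \tag{7}$$

To see this, take a random sign matrix with $\lfloor\kappa d\rfloor$ rows and $d$ columns. Apply (F4) with $t=\sqrt d/8$ to its transpose and to every submatrix of $\lfloor\kappa d\rfloor$ columns. There are at most $(e/\kappa)^{\kappa d}$ such submatrices. For small $\kappa$ and large $d$, a union bound gives (7) after division by $\sqrt d$. Deleting rows preserves (7).

Let $P$ be the orthogonal projection onto the row space of $F$. By (7),

$$\|Pw\|^2\le2\|Fw\|^2\le\|w\|^2/8\quad\text{whenever }\|w\|_0\le\kappa d. \tag{8}$$

**The clusters.** For now, let $\ell$ be any integer in $[1,d]$. For each set of $\ell$ coordinates, take a $\frac12$-net of size at most $5^\ell$ of the unit sphere on those coordinates. Let $\mathcal G$ be the union of these nets, so that $|\mathcal G|\le(5d)^\ell$.

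For $\|f\|_\infty\le1/\sqrt d$ and $0<\beta\le\frac12$, define

$$Z(f,\beta)=\{\beta f-\tfrac12(I-P)g:\ g\in\mathcal G\},\qquad s(\beta)=\min\left\{\kappa d,\ \frac{\sqrt{d\ell}}{5\beta}\right\}.$$

All points of $Z(f,\beta)$ have norm at most $1$.

**Lemma 6.2.** *If $\langle w^+,x\rangle>0>\langle w^-,x\rangle$ for all $x\in Z(f,\beta)$, then $\|w^+-w^-\|_0\ge s(\beta)$.*

*Proof.* The vector $w=w^+-w^-$ has positive inner product with the whole cluster. Scale it to have unit norm. Let $U$ be its support and $k=|U|$. We may assume $k<\kappa d$.

Put $r=(I-P)w$. By (8), $\|r_U\|\ge\langle r,w\rangle\ge7/8$. The $\ell$ largest entries of $r$ in absolute value therefore have norm at least $\frac78\min\{1,\sqrt{\ell/k}\}$. Some $g\in\mathcal G$ makes $\langle g,r\rangle$ at least half of this. Positivity at the corresponding cluster point gives

$$\beta\sqrt{k/d}\ \ge\ \beta\langle f,w\rangle\ >\ \tfrac12\langle g,r\rangle\ \ge\ \tfrac15\min\{1,\sqrt{\ell/k}\}.$$

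The left side is below $1/5$, so the minimum equals $\sqrt{\ell/k}$. Rearranging gives $k>\sqrt{d\ell}/(5\beta)$. ■

**Many clusters with free labels.** Let $J=1+\lfloor\log_3(1/\tau)\rfloor$. For $1\le j\le J$, put $\beta_j=3^{j-1}\tau/2\le\frac12$. Given signs $\sigma_{ij}$ for $1\le i\le n$ and $1\le j\le J$, set
$$\alpha_{ij}=\sum_{h=1}^{j}\sigma_{ih}3^{-h},\qquad\alpha_{i0}=0.$$

The stream has $nJ$ phases, in lexicographic order of $(i,j)$. Phase $(i,j)$ uses points of

$$Z_{ij}=Z\!\left(\tfrac12(f_i-\alpha_{i,j-1}f_0),\ \beta_j\right),$$

all with label $\sigma_{ij}$. Since $|\alpha_{i,j-1}|\le\frac12$, Lemma 6.2 applies to this cluster. The cluster depends only on the signs of earlier phases.

Every choice of signs is separable with margin $\gamma$. Indeed, let $u$ be the vector in the row space of $F$ with
$$Fu=\frac{(1,\alpha_{1J},\dots,\alpha_{nJ})}{2\sqrt n}.$$
By (7), $\|u\|^2\le2(1+n/4)/(4n)\le1$. Also $(I-P)u=0$ and $\sigma_{ij}(\alpha_{iJ}-\alpha_{i,j-1})\ge3^{-j}/2$. So for $x\in Z_{ij}$,

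$$\sigma_{ij}\langle u,x\rangle\ge\frac{\beta_j3^{-j}}{8\sqrt n}=\frac{\tau}{48\sqrt n}\ge\gamma .$$

Let $\Sigma=n\sum_js(\beta_j)$ and $\lambda=\sqrt{\ell/d}/\tau\le1/\tau$. Then

$$\Sigma\ \ge\ \kappa nd\sum_{j=1}^J\min\{1,3^{1-j}\lambda\}\ \ge\ \tfrac12\kappa nd\ln(1+\lambda). \tag{9}$$

For $\lambda\le1$, the first term alone gives the last inequality. For $\lambda>1$, the first $q=1+\lfloor\log_3\lambda\rfloor\le J$ terms equal $1$, and $\ln(1+\lambda)\le q\ln4$.

**The cost of one phase.** Call a weight vector *correct for $\sigma$* if it classifies all of $Z_{ij}$ correctly when the label is $\sigma$. Let $w$ be the vector held at the start of the phase, and let $s=s(\beta_j)$. By Lemma 6.2 and the triangle inequality, there is a sign $\sigma$ such that every vector correct for $\sigma$ differs from $w$ in at least $s/2$ coordinates. Call such a sign *far*.

**Deterministic learners.** Take $\ell=d$. In each phase, choose a far sign and present misclassified points of the cluster until the learner's vector is correct.

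Every round is a mistake, and every prefix is separable with margin $\gamma$. So the process ends in fewer than $N$ rounds, and we pad it by repeating the last example. The learner makes at least $\Sigma/2$ writes. This is $\Omega(d\Lambda)$ by (9), because $\ln(1+1/\tau)\ge\frac12\ln(e/\tau)$.

**Randomized learners.** Take $\ell$ as in the theorem. Then $\ell\ge1$ and $|\mathcal G|\le N^{1/4}$. Choose all signs independently and uniformly. Each phase consists of $R=d+\lceil d\sqrt N\rceil$ passes through its cluster. Since $nJ\le\kappa\gamma^{-2}$, the length is at most
$$\kappa\gamma^{-2}\cdot3d\sqrt N\cdot N^{1/4}\le N,$$
and we pad as before.

Given the past, the sign of a phase is far with probability at least $\frac12$. Suppose it is, and let $W'$ and $M'$ count the writes and mistakes in that phase. If $W'<s/2$, the learner never holds a correct vector. Every pass then contains a write or a mistake, so $M'\ge R-d\ge d\sqrt N$. In either case,
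$$W'+M'/\sqrt N\ge s/2.$$

Take expectations and sum over phases. A successful learner makes at least $\Sigma/4-1$ expected writes on average over the signs, and hence for some fixed choice of them. With (9), this proves (4). ■

The $nJ=\Omega(\Lambda)$ independent signs also force $\Omega(\Lambda)$ expected mistakes on any learner.

### 6.4 Proof of Theorem 3.3

Parts (a) and (b) share one scheme. Let $K=\lfloor3\gamma^{-2}\rfloor+1$. Start from $w=0$. On each of the first $K$ mistakes, add to $w$ an unbiased random estimate $Q(z_t)$ of $z_t$, and make no updates afterwards. Write $w=v+e$, where $v$ is the exact sum of the vectors $z_t$ used so far.

Suppose that $\langle e,z_t\rangle\ge-1$ at all times and for all $t\le N$. Then $\langle v,z_t\rangle\le1$ at each mistake. After $k$ updates, $(k\gamma)^2\le\|v\|^2\le3k$, so fewer than $K$ mistakes occur. It is therefore enough to show, for each fixed $z$ with $\|z\|\le1$, that

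$$\Pr[\langle e,z\rangle<-1\text{ at some time}]\le N^{-2}. \tag{10}$$

A union bound over the stream then gives at most $K+1$ expected mistakes.

**(a)** We use hybrid $\ell_1$–$\ell_2$ sampling [14]. For parameters $a,b\ge1$ and an update vector $x$, put

$$p_j=\min\{1,\ ax_j^2+b|x_j|\},\qquad\eta=\min\{1/b,\ 1/\sqrt a\}.$$

Independently for each $j$, set $Q(x)_j=0$ with probability $1-p_j$. Otherwise, round $x_j/p_j$ at random and without bias to an adjacent multiple of $\eta$.

If $0<p_j<1$, then $|x_j|/p_j\le1/b$ and $x_j^2/p_j\le1/a$. If $p_j=1$, the only error is from rounding. In all cases, $Q(x)_j-x_j$ has mean zero, magnitude at most $2/b$ and variance at most $2/a$.

Reveal these errors one coordinate at a time. Then $\langle e,z\rangle$ is a martingale to which (F5) applies with $D=2/b$ and $V=2K/a$. Including the counter, the expected number of writes is at most $K(a+b\sqrt d+1)$.

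For the general bound, take $a=16KL$ and $b=16L$. The first bound in (F5) gives (10). Each weight is a multiple of $\eta$ of magnitude at most $2K$, so it needs $O(\log(L/\gamma))$ bits.

If $d\ge\gamma^{-5}$ and $N\le d^A$, take $b=40L/\ln d\le40A$ and $a=11b\sqrt d$. Since $K\le4d^{2/5}$, we have $eV/D=eKb/a\le d^{-1/10}$. The second bound in (F5) is then at most $d^{-b/20}=N^{-2}$. The expected number of writes is $O(AK\sqrt d)$.

**(b)** Normalize the examples to unit length, which does not reduce the margin. We use the one-bit estimator of [15],

$$Q(x)=\frac{\sqrt{\pi/2}}{q}\sum_{i=1}^q\operatorname{sign}\langle g_i,x\rangle\,g_i,\qquad q=\lceil2\pi KL\rceil .$$

Each update reads a fresh block of standard Gaussian vectors $g_i$ from the random string. The learner stores only the $q$ signs and a counter, and recomputes $w$ when it predicts. An update writes $O(K)$ words, so the total is $O(K^2)$.

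Let $z^\perp$ be the component of $z$ orthogonal to $x$. The variable $\operatorname{sign}\langle g_i,x\rangle\,\langle g_i,z\rangle$ has the law of $\langle x,z\rangle|G_1|+\|z^\perp\|G_2$, where $G_1,G_2$ are independent standard Gaussians. Its mean is $\sqrt{2/\pi}\,\langle x,z\rangle$. As a $1$-Lipschitz function of $(G_1,G_2)$, it is subgaussian with variance proxy $1$.

Hence $\langle e,z\rangle$ is a martingale with conditionally subgaussian increments and total variance proxy at most $\pi K/(2q)$. The maximal inequality bounds the probability in (10) by $e^{-q/(\pi K)}\le N^{-2}$.

**(c)** Let $\tau'$ and $\Lambda'=O(\Lambda)$ be the quantities in (1) for margin $\gamma/2$. Round the coordinates of $z_t$ toward zero, to $O(\log(d/\gamma))$ bits each, so that the result satisfies
$$\|\hat z_t-z_t\|\le\min\{\gamma/2,\ \tau'/(90\Lambda')\}.$$
The rounded stream has margin $\gamma/2$. Run the deterministic learner of Section 6.2 on it. Store the weights, a counter, and the vectors $\hat z_t$ that caused updates. These vectors determine $v$, and each update costs $O(d)$ writes.

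Lemma 6.1 gives $\|v\|\le45\Lambda'$. So in a round without an update,
$$\langle w,z_t\rangle\ge\langle v,\hat z_t\rangle-\|v\|\,\|\hat z_t-z_t\|-\|w-v\|>\tau'-\tau'/2-\tau'/2=0.$$
Mistakes therefore occur only at the $O(\Lambda)$ updates. ■

### 6.5 Proof of Theorem 3.4

Let $W$ be the learner's worst-case expected number of total writes.

**Trivial cases.** Consider the two streams that repeat one unit vector with label $+1$ and with label $-1$. With probability at least $1-2W$, the learner writes on neither. It then predicts identically on both, and errs at least $N$ times in total. Success therefore implies $W\ge1/4$.

This proves (5) if $d<100L$. The bound is also immediate if $W>\sqrt N$, since $\sqrt N\ge\gamma^{-4}$. Assume from now on that $d\ge100L$ and $W\le\sqrt N$.

**The data.** Let $\rho=\max\{12\gamma,\ 10\sqrt{L/d}\}\le1$. Draw $\theta\sim\nu_0=\mathcal N(0,\rho^2I)$. With independent uniform labels $y_t$ and standard Gaussian vectors $g_t$, put

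$$x_t=\frac{y_t(\theta+g_t)}{3\sqrt d},\qquad u=\frac{\theta}{\|\theta\|}.$$

Except with probability at most $e^{-d/4}+N(e^{-d/2}+N^{-3})\le1/N$, Gaussian tail bounds give
$$\|\theta\|\ge\rho\sqrt d/2,\qquad\|\theta+g_t\|\le3\sqrt d,\qquad\langle u,g_t\rangle\ge-\rho\sqrt d/4\qquad\text{for all }t.$$
In that case the sequence is a stream with margin at least $\rho/12\ge\gamma$.

Extend the learner arbitrarily to other inputs. Make it skip the writes of any round that would bring its total above $N$. On a valid stream, this changes the run with probability at most $W/N$. On the random sequence, the modified learner thus makes at most $W+1$ expected writes and at most $\sqrt N+W+1\le3\sqrt N$ expected mistakes.

**The transcript.** Let $\Pi_t$ list the addresses and values written in round $t$, and let $\Pi=(\Pi_1,\dots,\Pi_N)$. Encode each write by its round, address and value, with a continuation bit. This is a prefix-free code. So the entropy $\bar H$ of $\Pi$, conditional on the random string, satisfies

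$$\bar H\le C(B+\ln(SN))(W+2)\le9C(B+\ln(SN))\,W. \tag{11}$$

Fix the random string for the next two steps. The prediction in round $t$ is then a function of $(\Pi_{<t},x_t)$, and $\Pi_t$ is a function of $(\Pi_{<t},x_t,y_t)$.

**The transcript reveals little about $\theta$.** We use the Fisher information method of [16], and pass to mutual information by a log-Sobolev inequality as in [17].

The likelihood of a transcript factors as $p_\theta(\pi)=\prod_tq_t$, where $q_t=\Pr[\Pi_t=\pi_t\mid\Pi_{<t}=\pi_{<t},\theta]$. Each $q_t$ is the probability that $(\theta+g_t,y_t)$ lies in a fixed set. It is therefore either identically zero, or positive and smooth in $\theta$. In the second case, differentiating the Gaussian density gives

$$\nabla_\theta\ln q_t=\mathbb E[g_t\mid\Pi_{\le t}=\pi_{\le t},\theta].$$

Given $\theta$, these vectors are martingale differences. By (F2), the $t$-th has squared norm at most $2\ln(1/q_t)$. Hence
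$$\mathbb E\|\nabla_\theta\ln p_\theta(\Pi)\|^2\le2H(\Pi\mid\theta)\le2H(\Pi).$$
The posterior of $\theta$ given $\Pi=\pi$ has density proportional to $p_\theta(\pi)$ with respect to $\nu_0$. Apply the first inequality in (F6) and average over $\pi$ to get

$$I(\theta;\Pi)\le\rho^2H(\Pi). \tag{12}$$

**Accurate prediction needs information about $\theta$.** Condition on $\Pi_{<t}$. Let $\nu$ be the posterior of $\theta$, and let $\nu^-$ be its reflection in the origin. The vector $3\sqrt d\,x_t$ has law $P_+=\nu*\mathcal N(0,I)$ if $y_t=1$, and law $P_-=\nu^-*\mathcal N(0,I)$ if $y_t=-1$.

Since $\nu_0$ is symmetric, $\mathcal W_2(\nu,\nu^-)\le2\mathcal W_2(\nu,\nu_0)$. Joint convexity of relative entropy, applied to a coupling of $\nu$ and $\nu^-$, and the second inequality in (F6) give

$$\mathrm{KL}(P_+\|P_-)\le\tfrac12\mathcal W_2^2(\nu,\nu^-)\le4\rho^2\,\mathrm{KL}(\nu\|\nu_0).$$

The mean of $\mathrm{KL}(\nu\|\nu_0)$ is $I(\theta;\Pi_{<t})\le I(\theta;\Pi)$. By (F7), Jensen's inequality and (12), round $t$ is a mistake with probability at least $\frac14e^{-4\rho^4H(\Pi)}$.

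**Combining the bounds.** Average over the random string, using Jensen's inequality again, and sum over rounds:

$$3\sqrt N\ \ge\ \frac N4\,e^{-4\rho^4\bar H}.$$

Thus $\bar H\ge(L/2-\ln12)/(4\rho^4)\ge L/(16\rho^4)$. Since $\rho^{-4}\ge c\min\{\gamma^{-4},d^2/L^2\}$, comparison with (11) proves (5). ■
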